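# Interactive Signal Detection over Gaussian, Blackboard and Private Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ nodes, each holding a sample from $\mathcal N(\theta,I_d)$, and a server that must decide whether $\theta=0$ or $\|\theta\|\ge\rho$. The nodes share $s$ uses of a power-constrained Gaussian multiple access channel and may adapt to all past channel outputs. We show that, up to universal constants, the smallest detectable $\rho^2$ is
$$\min\left\{\frac{d}{N\sqrt{\kappa\vee1}},\ \sqrt{\frac dN}\right\},\qquad \kappa=\min\left\{d,\ s\cdot\mathtt{SNR},\ s\Big(1+\frac{\ln(1+\mathtt{SNR})}{\ln 2n}\Big)\right\},$$
whenever $N=n(\kappa\wedge1)$ exceeds a universal constant. The same formula holds for blackboard protocols with an average of $\ell$ bits per node, where $\kappa=d\wedge\ell$. It also holds for fully interactive $\varepsilon$-locally private protocols, where $\kappa=d\wedge\varepsilon\wedge\varepsilon^2$. In all three models, a one-round protocol with shared randomness is optimal. Earlier tight bounds for this testing problem covered only noninteractive protocols. Our lower bound controls the Laplacian of the power function of a test through a log-determinant inequality that holds for any number of rounds.

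## 1 Introduction

*Signal detection*, also called Gaussian mean testing, is a basic goodness-of-fit problem (see [IS03] for a book-length treatment). Given $n$ samples from $\mathcal N(\theta,I_d)$, a statistician must distinguish $\theta=0$ from $\|\theta\|\ge\rho$. This is possible precisely when $\rho^2$ is at least of order $\sqrt d/n$. Since estimating $\theta$ incurs squared error $d/n$, a signal can be detected well before it can be learned.

In federated learning and sensor networks, the samples sit on different devices and the uplink to the server is the scarce resource. Detection in this setting was studied in [ACT20, SVZ22, SVZ23] and recently revisited in [CN26]. The basic question in these works is the following.

**Q1:** *How small a signal can be detected if every node sends one message of $\ell$ bits?*

With shared randomness, [SVZ23] shows that the answer is $\rho^2\asymp\min\{d/(n\sqrt{\ell\wedge d}),\sqrt{d/n}\}$. An analogous question for one-round private protocols is treated in [CCV24].

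These lower bounds use the independence of the messages given $\theta$ and the shared seed. That independence is lost once the server replies to the nodes. Bounds for arbitrary interaction are known for mean *estimation* [BGMNW16, DR19] and for two-party correlation problems [HLPS19]. For testing discrete distributions, [AJM20, ACLST22] handle sequential protocols, in which each node speaks once. Letting nodes speak repeatedly is known to help in other private learning problems [JMNR19]. To our knowledge, the next question has remained open.

**Q2:** *Can unrestricted interaction improve on the answer to Q1?*

A wireless uplink brings a further difficulty, because the server receives a noisy sum of the transmitted signals. This is the Gaussian multiple access channel (MAC). If each node has power $P$ and the noise has variance $\sigma^2$, we write
$$\mathtt{SNR}:=\frac{nP}{\sigma^2}.$$
Estimation and optimization over the MAC are studied in [LBÖ21] and [Jha23], whose upper and lower bounds differ by factors that include logarithms of $n$. Neither work gives a lower bound for detection. We answer the following question up to constant factors, and our proof answers Q2 along the way.

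**Q3:** *How small a signal can be detected with $s$ uses of a Gaussian MAC, with or without feedback?*

### 1.1 Our Contributions

We show that each communication model enters the answer through a single number $\kappa$. Here $\wedge$ and $\vee$ denote minimum and maximum.

| Model | $\kappa$ |
|---|---|
| Gaussian MAC with feedback, $s$ uses | $d\ \wedge\ (s\cdot\mathtt{SNR})\ \wedge\ s\big(1+\frac{\ln(1+\mathtt{SNR})}{\ln 2n}\big)$ |
| Blackboard, $n\ell$ bits in total | $d\wedge\ell$ |
| Fully interactive $\varepsilon$-local privacy | $d\wedge\varepsilon\wedge\varepsilon^2$ |

Define
$$N:=n(\kappa\wedge1),\qquad \Psi:=\min\left\{\frac{d}{N\sqrt{\kappa\vee1}},\ \sqrt{\frac dN}\right\}.\tag{1}$$
Once $N$ exceeds a universal constant, every protocol needs $\rho^2=\Omega(\Psi)$ (Theorem 3.1), and a one-round protocol attains $\rho^2=O(\Psi)$ (Theorem 4.3). In particular, the answer to Q2 is no.

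The lower bound has three parts. First, a test that detects every signal of norm $\rho$ must have a power function whose Laplacian is $\Omega(d/\rho^2)$ somewhere. Second, this Laplacian is controlled by the information that the transcript reveals about the samples (Lemma B.1). For two nodes, the main inequality in that lemma corresponds to the small-correlation limit of a bound in [HLPS19]. We prove it directly for any number of nodes. These two parts settle the blackboard and private models. They also recover the shared-randomness lower bound of [SVZ23] without the Brascamp–Lieb inequality used there.

The third part is specific to the MAC. Bounding each node's information by a channel capacity can leave a gap of $\sqrt{\ln n}$ in $\rho^2$. We remove this gap by applying Lemma B.1 to groups of nodes. The group size is chosen so that doubling it adds little entropy to the group's transmitted sum.

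The upper bounds combine the local and projection tests of [ACT20, SVZ22, SVZ23] with standard methods for computing sums over a MAC [NG07, Jha23]. The main novelty of the paper is the lower bound.

## 2 Setup and Preliminaries

Node $i\in[n]$ holds $X_i\sim\mathcal N(\theta,I_d)$ and private randomness. The nodes and the server share a random seed $R$. All of these variables are independent and take values in standard Borel spaces. Information is measured in nats. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

**Detection over a Gaussian MAC with feedback:**

1. At time $t\in[s]$, node $i$ transmits a real number $a_{i,t}$. It is a function of $X_i$, the node's private randomness, $R$, and the past outputs $Y^{t-1}$. For every $i$ and every $\theta\in\mathbb R^d$, we require
$$\sum_{t=1}^s\mathbb E_\theta[a_{i,t}^2]\le sP.\tag{2}$$
2. The server receives $Y_t=\sum_i a_{i,t}+Z_t$, where the $Z_t\sim\mathcal N(0,\sigma^2)$ are independent. It broadcasts $Y_t$ to the nodes.
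3. After time $s$, the server outputs a decision $\phi(R,Y^s)\in\{0,1\}$.

**Blackboard protocols:** The nodes write bits on a public board. The board and $R$ determine who writes next and when the protocol stops. Each bit depends on the board, $R$, and the writer's sample and private randomness. The expected total length is at most $n\ell$ under every $\theta$, where $\ell>0$ need not be an integer. The decision $\phi$ is a function of $R$ and the final board.

**Private protocols:** These are blackboard protocols that stop almost surely but have no length constraint. Instead, changing one node's sample may change the probability of any event concerning $R$ and the board by a factor of at most $e^\varepsilon$.

**Detection radius:** A protocol *detects at radius $\rho$* if $\mathbb E_0\phi\le1/3$ and $\mathbb E_\theta\phi\ge2/3$ whenever $\|\theta\|\ge\rho$. In each model, $\rho_*$ is the infimum of the radii at which some protocol detects. The quantities $\kappa$, $N$ and $\Psi$ are those of Section 1.1.

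*Remark 1.* Any downlink message is a function of $R$ and the past outputs, so these models allow an unlimited downlink. Our protocols use only the shared seed, and they meet the power and length constraints for every input.

**The quadratic test:** All our protocols end with the following test.

**Lemma 2.1.** *Let $n'\ge2$, and let $b_1,\dots,b_{n'}\in\{-1,1\}^k$ have mutually independent entries, with $\mathbb Eb_i=\mu$ for every $i$. Let $V=\sum_i b_i+\zeta$, where $\zeta\sim\mathcal N(0,\nu I_k)$ is independent and $\nu\ge0$. Put $w=n'+\nu$, and reject when*
$$\|V\|^2-kw>20w\sqrt k.$$
*The rejection probability is at most $0.1$ if $\mu=0$. It is at least $0.9$ if $n'^2\|\mu\|^2\ge2000\,w\sqrt k$.*

*Proof.* Write $V=n'\mu+\eta$ and $\Gamma=n'^2\|\mu\|^2$. The coordinates of $\eta$ are independent and subgaussian with variance factor $w$, so $\mathbb E\eta_j^4\le16w^2$ [BLM13, Theorem 2.1]. The statistic has mean $n'(n'-1)\|\mu\|^2\ge\Gamma/2$. Its variance is
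$$\operatorname{Var}\big(2n'\langle\mu,\eta\rangle+\|\eta\|^2\big)\le8\Gamma w+32kw^2.$$
By Chebyshev's inequality, the error probability is at most $32/400$ in the first case. In the second case it is at most $16(8\Gamma w+32kw^2)/\Gamma^2<0.1$. ∎

## 3 Information-Theoretic Lower Bound

The following is our main result.

**Theorem 3.1.** *In each of the three models, if $N\ge4$, then*
$$\rho_*^2\ \ge\ c\,\min\left\{\frac{d}{N\sqrt{\kappa\vee1}},\ \sqrt{\frac dN}\right\}.$$

The usual approach bounds the $\chi^2$ divergence between the null and a mixture of alternatives. Under interaction, the resulting likelihood ratio no longer factors into independent terms. We instead work at one value of $\theta$ at a time, where the samples are independent and remain so given a suitable transcript. The proof is in Appendix B.

*Remark 2.* For $\kappa\ge1$, one can read $\kappa$ as the number of coordinates that the system can average over all nodes. For $\kappa<1$, the system behaves as if only $N$ nodes were present, each sending one bit. When $N$ is of constant order, $\Psi$ is of order $\sqrt d$, which a single node attains on its own.

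For small signals, the theorem gives a simple bound on the number of nodes.

**Corollary 3.2.** *If $N\ge4$ and a protocol detects at radius $\rho\le1$, then*
$$n\ge\frac{c\,d}{\rho^2(\kappa\wedge\sqrt\kappa)}.$$
*For blackboard protocols with $1\le\ell\le d$, this is $\Omega(d/(\rho^2\sqrt\ell))$. For private protocols with $\varepsilon\le1$, it is $\Omega(d/(\rho^2\varepsilon^2))$.*

*Proof.* Theorem 3.1 gives $N\ge c\min\{d/(\rho^2\sqrt{\kappa\vee1}),\,d/\rho^4\}$. For $\rho\le1$, the first term is the smaller one. Finally, $N\sqrt{\kappa\vee1}=n(\kappa\wedge\sqrt\kappa)$. ∎

## 4 Detection Algorithms

### 4.1 Our Encoding Algorithm

In each of our tests, node $i$ reduces its sample to a vector $b_i\in\{-1,1\}^k$. Given $R$, all entries are independent and the vectors have a common mean $\mu$, which is zero under the null.

A *$k$-link* is a one-round protocol for aggregating such vectors. Except with probability $0.01$, it gives the server a vector $V$ as in Lemma 2.1, with $\gamma\mu$ in place of $\mu$. Its parameters $\gamma,n',\nu$ are known and satisfy
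$$\gamma^2n'^2/w\ge N/5.$$
Over a $k$-link, the quadratic test rejects with probability at most $0.11$ under the null. It rejects with probability at least $0.89$ whenever
$$N\|\mu\|^2\ge10^4\sqrt k.\tag{3}$$
A $k$-link also gives a $1$-link, by padding with independent fair signs and keeping the first coordinate.

The simplest link over the MAC is uncoded. Suppose that $k\le s\wedge(\kappa\vee1)$. At time $j\le k$, node $i$ transmits $\sqrt{sP/k}\,b_{ij}$, and afterwards it is silent. This satisfies (2). Dividing the outputs by $\sqrt{sP/k}$ gives $V$ with
$$\gamma=1,\qquad n'=n,\qquad \nu=\frac{nk}{s\cdot\mathtt{SNR}}\le\frac{n^2}{N}.$$
Thus $n'^2/w\ge N/2$, and uncoded transmission is a $k$-link.

### 4.2 Warm-up: The $\mathtt{NORM}$ test

In $\mathtt{NORM}$, each node reports whether its own sample looks too long. Node $i$ computes $T_i=(\|X_i\|^2-d)/\sqrt d$. It then draws a sign $b_i$ with conditional mean $(\tanh T_i-\mathbb E_0\tanh T_i)/2$. The server runs the quadratic test with $k=1$.

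**Theorem 4.1.** *If $N\ge C$, then $\mathtt{NORM}$ over a $1$-link detects at radius $\rho$ whenever $\rho^2\ge C\sqrt{d/N}$.*

*Proof.* Put $\lambda=\|\theta\|^2$ and $z=\lambda/\sqrt d$. A noncentral $\chi^2$ variable has the law of $\chi^2_d+\chi^2_{2J}$, where the summands are independent and $J\sim\mathrm{Poisson}(\lambda/2)$. Hence $T_i$ has the law of $T+S$, where $T$ has the null law and $S\ge0$ is independent of $T$, with
$$\mathbb ES=z,\qquad \mathbb ES^2=\frac{\lambda^2+4\lambda}{d}\le z^2+4z.$$
Since $\operatorname{Var}T=2$, we have $|T|\le2$ with probability at least $1/2$. The derivative of $\tanh$ is bounded below on $[-2,3]$, so
$$\mu=\tfrac12\mathbb E[\tanh(T+S)-\tanh T]\ge c\,\mathbb E[S\wedge1].$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[S\wedge1]\ge\mathbb E\frac S{1+S}\ge\frac{(\mathbb ES)^2}{\mathbb E[S(1+S)]}\ge\frac z{5+z}.$$
Therefore $\mu^2\ge c\,(1\wedge\rho^4/d)$ whenever $\|\theta\|\ge\rho$. Condition (3) holds when $C$ is large enough. ∎

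### 4.3 The $\mathtt{PROJ}$ test

The squared radius of $\mathtt{NORM}$ decays only as $N^{-1/2}$, because the test ignores the fact that all nodes see the same signal direction. In $\mathtt{PROJ}$, the nodes use $R$ to draw a uniformly random orthogonal matrix $O$. They set $b_{ij}=\operatorname{sign}((OX_i)_j)$ for $j\le k$, and the server runs the quadratic test.

**Theorem 4.2.** *If $N\ge C$ and $k\le d$, then $\mathtt{PROJ}$ over a $k$-link detects at radius $\rho$ whenever $\rho^2\ge Cd/(N\sqrt k)$.*

*Proof.* Given $O$, the signs are independent with means $\mu_j=2\Phi((O\theta)_j)-1$, where $\Phi$ is the standard normal distribution function. In particular, $|\mu_j|\ge\frac12(1\wedge|(O\theta)_j|)$.

The vector $O\theta$ has the law of $\|\theta\|g/\|g\|$ for $g\sim\mathcal N(0,I_d)$. By Markov's inequality, $\|g\|^2>20d$ with probability at most $1/20$. Also, $\mathbb P(|g_j|\le1/40)\le1/50$. So the probability that at least half of $g_1,\dots,g_k$ are this small is at most $1/25$.

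Consequently, if $\|\theta\|\ge\rho$, then with probability at least $0.9$,
$$\|\mu\|^2\ge ck\,(1\wedge\rho^2/d).$$
On this event, (3) holds when $C$ is large enough. The total error probability is at most $0.21$. ∎

### 4.4 The optimal test

Uncoded transmission carries at most $s$ signs per node. This suffices up to constants when $\mathtt{SNR}$ is at most a fixed power of $n$. At higher $\mathtt{SNR}$, we pack several signs into each channel use, as digits in base $2n$. A linear code protects their sums from the noise. The final protocol runs whichever of $\mathtt{NORM}$ and $\mathtt{PROJ}$ has the smaller guaranteed radius.

**Theorem 4.3.** *Each of the three models admits a $k$-link with $(\kappa\vee1)/64\le k\le d$, provided that $N\ge C$. Consequently, a one-round protocol with shared randomness attains*
$$\rho_*^2\le C\Psi.$$

The bound on $\rho_*^2$ follows from the first claim and Theorems 4.1 and 4.2. The links are constructed in Appendix A.

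## 5 Concluding Remarks

For signal detection, an unlimited downlink is worth no more than a shared random seed, up to constants. This holds for bit constraints, local privacy and the Gaussian MAC.

Two questions remain. The first is the detection radius over a MAC with neither feedback nor shared randomness. With $s<d$, a fixed linear encoding misses a subspace of signals, so the answer may be quite different. The second is whether Lemma B.1(a) has a counterpart for discrete distributions. Our proof uses the maximum-entropy property of the Gaussian law.

## Appendix A: Proof of Theorem 4.3 (Upper Bound)

**Blackboard protocols.** If $\kappa\ge1$, every node writes $k=\lfloor\kappa\rfloor$ signs. Otherwise, $n'=\lfloor N\rfloor$ nodes write one sign each. In both cases, $\gamma=1$, $\nu=0$ and $n'^2/w\ge N/2$.

**Private protocols.** Let $k=\lfloor\kappa\vee1\rfloor$. Every node flips each of its $k$ signs independently with probability $1/(1+e^{\varepsilon/k})$ and writes the results. This is $\varepsilon$-private. It gives $n'=n$, $\nu=0$ and $\gamma=\tanh(\varepsilon/2k)$. If $\kappa\ge1$, then $\varepsilon/k\ge1$. If $\kappa<1$, then $\varepsilon/k=\sqrt\kappa$. By concavity of $\tanh$ on $[0,\infty)$, in both cases $\gamma^2\ge\tanh^2(1/2)(\kappa\wedge1)\ge(\kappa\wedge1)/5$.

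**The MAC with $\mathtt{SNR}<(2n)^{32}$.** Here $\kappa\le34s$. Uncoded transmission with $k=s\wedge\lfloor\kappa\vee1\rfloor$ is the required link.

**The MAC with $\mathtt{SNR}\ge(2n)^{32}$.** Here $N=n$, and we compute the sums exactly. We use digit packing as in [Jha23] and a linear code as in [NG07].

Put $L=\ln\mathtt{SNR}/\ln2n$, $r=\lfloor L/4\rfloor$ and $u=\lceil s/4\rceil$. Choose a prime $p\in[\mathtt{SNR}^{1/4},2\,\mathtt{SNR}^{1/4}]$. Then
$$(2n)^r\le p,\qquad p\ge256,\qquad ur\ge sL/32\ge\kappa/64.$$
Take $k=d\wedge ur$.

Each node maps its signs to $\{0,1\}$ and arranges them as $u$ numbers of $r$ digits in base $2n$, padding with zeros. Adding these numbers over the nodes produces no carries, and every total is below $p$. So it suffices to recover the sum of the nodes' vectors in $\mathbb F_p^u$.

There is a linear map $\mathbb F_p^u\to\mathbb F_p^s$ under which every nonzero vector has an image of Hamming weight greater than $s/4$. For $s=1$, take the identity. For $s\ge2$, we have $u+\lfloor s/4\rfloor\le3s/4$, so a uniformly random linear map fails with probability less than
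$$p^u\cdot2^sp^{\lfloor s/4\rfloor}\cdot p^{-s}\le2^sp^{-s/4}\le1.$$

Each node applies this map and transmits each symbol $j\in\{0,\dots,p-1\}$ as $j\sqrt P/p$, which satisfies (2). The server rounds $pY_t/\sqrt P$ to an integer and reduces it modulo $p$. By Chebyshev's inequality, a given symbol of the summed codeword is wrong with probability at most
$$\frac{4p^2\sigma^2}{P}\le\frac{16n}{\sqrt{\mathtt{SNR}}}\le2^{-12}.$$
By Markov's inequality, more than $s/8$ symbols are wrong with probability at most $2^{-9}<0.01$. Otherwise, nearest-codeword decoding recovers the sum. This is a $k$-link with $\gamma=1$, $n'=n$ and $\nu=0$. ∎

## Appendix B: Proof of Theorem 3.1 (Lower Bound)

### B.1 Reduction to the Laplacian

Fix a protocol that detects at radius $\rho$, and let $\beta(\theta)=\mathbb E_\theta\phi$ be its power function. The rejection probability given the samples is a bounded function that does not depend on $\theta$. Thus $\beta$ is smooth, and we may differentiate the Gaussian density under the integral. With $G_i=X_i-\theta$, this gives
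$$\Delta\beta(\theta)=\mathbb E_\theta\Big[\phi\cdot\Big(\big\|\textstyle\sum_iG_i\big\|^2-nd\Big)\Big]=2\,\mathbb E_\theta[\phi Q]+\mathbb E_\theta[\phi D],$$
where
$$Q=\sum_{i<j}\langle G_i,G_j\rangle,\qquad D=\sum_i(\|G_i\|^2-d).\tag{4}$$
We will prove that, for every $\theta$,
$$\Delta\beta(\theta)\le\Lambda:=C\big(N\sqrt{\kappa\vee1}+\sqrt{Nd}\big).\tag{5}$$

Given (5), the function $\beta(\theta)-\Lambda\|\theta\|^2/(2d)$ is superharmonic. Its value at the origin is therefore at least its average over the sphere of radius $\rho$. Hence
$$\frac13\ge\frac23-\frac{\Lambda\rho^2}{2d},$$
so $\rho^2\ge2d/(3\Lambda)\ge c\Psi$, as claimed.

From now on $\theta$ is fixed, and all expectations and information quantities are taken under it. We prove the following lemma in Appendix C.

**Lemma B.1.** *Let $G_1,\dots,G_q$, with $q\ge2$, be independent standard Gaussian vectors in $\mathbb R^d$. Suppose that they are also conditionally independent given a random variable $\Pi$, and that $\mathcal I:=\sum_iI(G_i;\Pi)$ is finite. Define $Q$ and $D$ by (4). Then every $[0,1]$-valued function $\phi$ of $\Pi$ satisfies*

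*(a) $\mathbb E[\phi Q]\le\sqrt{2(q-1)\mathcal I}$;*

*(b) $\mathbb E[\phi Q]\le\mathcal I$;*

*(c) $\mathbb E[\phi D]\le C\big(1+\mathcal I+\sqrt{d\,\mathcal I}\big)$.*

Since $\mathbb ED^2=2nd$, we always have $\mathbb E[\phi D]\le\sqrt{2nd}$. So when $\kappa\ge1$, inequality (5) follows from
$$\mathbb E[\phi Q]\le Cn\sqrt\kappa.\tag{6}$$
If $\kappa=d$, then (6) holds because $\mathbb EQ^2=\binom n2d$. We therefore assume that $\kappa<d$.

Call $\Pi$ *admissible* if it determines $\phi$, makes $G_1,\dots,G_n$ conditionally independent, and satisfies $\mathcal I\le2n\kappa$. The existence of an admissible $\Pi$ implies (5). Indeed, if $\kappa\ge1$, part (a) gives (6). If $\kappa<1$, then $\mathcal I\le2N$, and parts (b) and (c) give (5) because $N\ge1$.

### B.2 Blackboard and private protocols

Let $\Pi$ consist of $R$ and the final board. Given $R$, the event that the board takes a particular value is an intersection of $n$ events. Each of them depends only on one node's sample and private randomness. The $G_i$ are thus conditionally independent given $\Pi$.

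In the blackboard model, the possible final boards form a prefix-free set for each value of $R$. Since the $G_i$ and $R$ are independent,
$$\mathcal I\le I(G_1,\dots,G_n;\Pi)\le H(\text{board}\mid R)\le n\ell\ln2\le n\kappa.$$

In the private model, the laws of $\Pi$ given $X_i=x$ and given $X_i=x'$ have likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$. Their KL divergence is then at most $\varepsilon$, and also at most $\varepsilon(e^\varepsilon-1)$ [DRV10]. By convexity of the divergence, $I(G_i;\Pi)\le2(\varepsilon\wedge\varepsilon^2)=2\kappa$.

Thus $\Pi$ is admissible in both models.

### B.3 The MAC: single nodes

Conditioning on a sum makes the samples dependent, so we reveal more than $Y^s$. As in [Jha23], write $Z_t=\sum_iZ_{i,t}$ with independent $Z_{i,t}\sim\mathcal N(0,\sigma^2/n)$. Let $W_i$ consist of $X_i$, the private randomness of node $i$, and $(Z_{i,t})_{t\le s}$.

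For a nonempty set $A\subseteq[n]$ and a partition $\mathcal P$ of $[n]$, define
$$W_A=(W_i)_{i\in A},\qquad U_{A,t}=\sum_{i\in A}(a_{i,t}+Z_{i,t}),$$
$$\Pi_A^t=(R,Y^t,U_A^t),\qquad \Pi_{\mathcal P}^t=\big(R,(U_A^t)_{A\in\mathcal P}\big).$$
Here $U_A^t=(U_{A,1},\dots,U_{A,t})$, and we omit the superscript when $t=s$. Since $Y_t=\sum_{A\in\mathcal P}U_{A,t}$, the variable $\Pi_{\mathcal P}$ determines $\phi$.

We measure the entropy of a group's transmissions by
$$F(A)=\sum_{t=1}^s\Big[h\big(U_{A,t}\mid\Pi_A^{t-1}\big)-\tfrac12\ln(2\pi e\sigma^2/n)\Big],$$
where $h$ denotes differential entropy. We have
$$0\le F(A)\le\frac s2\ln\big(|A|^2(1+\mathtt{SNR})\big).\tag{7}$$
The lower bound holds because $U_{A,t}$ contains a fresh independent Gaussian summand of variance $\sigma^2/n$. For the upper bound, (2) and the Cauchy–Schwarz inequality give
$$\frac1s\sum_t\mathbb EU_{A,t}^2\le|A|^2P+\frac{|A|\sigma^2}n\le\frac{|A|^2\sigma^2}{n}(1+\mathtt{SNR}).$$
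The Gaussian maximum-entropy bound and concavity of the logarithm then give (7).

The next lemma is also proved in Appendix C. Part (b) extends to feedback the classical identity $I(U;U+U')=h(U+U')-h(U')$ for independent summands; see [KV83] for its use along a random walk.

**Lemma B.2.**

*(a) For every $\mathcal P$ and $t$, the variables $(W_A)_{A\in\mathcal P}$ are conditionally independent given $\Pi_{\mathcal P}^t$. For $A\in\mathcal P$, the law of $W_A$ given $\Pi_{\mathcal P}^t$ equals its law given $\Pi_A^t$.*

*(b) For disjoint nonempty sets $A,B$, we have $I(W_A;\Pi_{A\cup B})=F(A\cup B)-F(B)$.*

*(c) For every $i$, we have $I(G_i;\Pi_{\{i\}})\le F(\{i\})$.*

Take $\mathcal P$ to be the partition into singletons. Parts (a) and (c), together with (7), give
$$\sum_iI(G_i;\Pi_{\mathcal P})\le\frac{ns}2\ln(1+\mathtt{SNR})\le\frac{ns\cdot\mathtt{SNR}}2.$$
This step, which bounds information by Gaussian channel capacity, is also used in the lower bounds of [LBÖ21, JMT21, MST23]. It shows that $\Pi_{\mathcal P}$ is admissible when $\kappa=s\cdot\mathtt{SNR}$.

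### B.4 The MAC: groups of nodes

It remains to prove (6) when
$$\kappa=s\Big(1+\frac{\ln(1+\mathtt{SNR})}{\ln2n}\Big)\ge1.$$
The divisor $\ln 2n$ resembles the logarithmic memory cost of approximating a sum in a stream [BGW20]. Here we obtain it by comparing group sizes.

Let $F_m$ be the average of $F(A)$ over the sets of size $m$. Put $J=\lfloor\log_2n\rfloor-1$. Since $n\ge4$, we have $J\ge1$ and $J\ge(\ln2n)/4$. By (7),
$$\sum_{j=0}^{J-1}\big(F_{2^{j+1}}-F_{2^j}\big)=F_{2^J}-F_1\le\frac s2\ln\big(n^2(1+\mathtt{SNR})\big).$$
Hence some $m=2^j\le n/4$ satisfies
$$F_{2m}-F_m\le4\kappa.\tag{8}$$

Let $q=\lfloor n/(2m)\rfloor\ge2$. Fix disjoint sets $A_1,B_1,\dots,A_q,B_q$, each of size $m$. Let $\mathcal P$ consist of the blocks $A_j\cup B_j$ and, if needed, one block of leftover nodes. Define
$$\widetilde G_j=\frac1{\sqrt m}\sum_{i\in A_j}G_i,\qquad\widetilde Q=\sum_{j<l}\langle\widetilde G_j,\widetilde G_l\rangle.$$
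The $\widetilde G_j$ are independent standard Gaussian vectors. By Lemma B.2, they are conditionally independent given $\Pi_{\mathcal P}$, and
$$I(\widetilde G_j;\Pi_{\mathcal P})\le I(W_{A_j};\Pi_{A_j\cup B_j})=F(A_j\cup B_j)-F(B_j).$$
Lemma B.1(a) therefore yields
$$\mathbb E[\phi\widetilde Q]\le\Big(2(q-1)\sum_{j=1}^q\big[F(A_j\cup B_j)-F(B_j)\big]\Big)^{1/2}.\tag{9}$$

The decision $\phi$ does not depend on the chosen sets, so we may average (9) uniformly over them. The sum $\widetilde Q$ contains $\binom q2m^2$ of the $\binom n2$ inner products in $Q$, each with coefficient $1/m$. By symmetry, its average is $\frac{q(q-1)m}{n(n-1)}Q$. Concavity of the square root gives
$$\frac{q(q-1)m}{n(n-1)}\,\mathbb E[\phi Q]\le\sqrt{2q(q-1)(F_{2m}-F_m)}.$$
For $q\ge2$, we have $q(q-1)\ge\frac29(q+1)^2\ge n^2/(18m^2)$. Together with (8), this gives
$$\mathbb E[\phi Q]\le6n\sqrt{F_{2m}-F_m}\le12n\sqrt\kappa.$$
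This is (6), and the proof of Theorem 3.1 is complete. ∎

## Appendix C: Proofs of Intermediate Results

### Proof of Lemma B.1

Let $M_i$ and $\Sigma_i$ be the conditional mean and covariance of $G_i$ given $\Pi$. Let $K_i$ be the KL divergence of this conditional law from $\mathcal N(0,I_d)$, so that $\mathbb EK_i=I(G_i;\Pi)$. The Gaussian maximizes entropy for a given covariance, so
$$2K_i\ge\|M_i\|^2+\operatorname{tr}\Sigma_i-d-\ln\det\Sigma_i.$$
In particular, $\Sigma_i$ is almost surely nonsingular. Since also $\ln\det\Sigma_i\le\operatorname{tr}\Sigma_i-d$, the variable $\ln\det\Sigma_i$ is integrable. Using this last inequality and the identity $\mathbb E[\|M_i\|^2+\operatorname{tr}\Sigma_i]=d$, respectively, we obtain
$$\mathbb E\|M_i\|^2\le2I(G_i;\Pi),\qquad-\mathbb E\ln\det\Sigma_i\le2I(G_i;\Pi).\tag{10}$$
The first bound is the Gaussian case of the Fisher information inequality of [BÖ21].

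**Part (a).** Write $\widehat G_i=G_i-M_i$. By conditional independence,
$$Q-\mathbb E[Q\mid\Pi]=\sum_i\Big\langle\widehat G_i,\sum_{j\ne i}M_j\Big\rangle+\sum_{i<j}\langle\widehat G_i,\widehat G_j\rangle.$$
Given $\Pi$, the $\widehat G_i$ are independent and centered, so the summands on the right are pairwise uncorrelated. Dropping the linear ones gives
$$\operatorname{Var}(Q\mid\Pi)\ge\sum_{i<j}\operatorname{tr}(\Sigma_i\Sigma_j).$$
Since $\mathbb EQ=0$ and $\mathbb EQ^2=\binom q2d$, the law of total variance implies
$$\mathbb E\big[\mathbb E[Q\mid\Pi]^2\big]\le\sum_{i<j}\mathbb E\big[d-\operatorname{tr}(\Sigma_i\Sigma_j)\big].$$
The eigenvalues of $\Sigma_i\Sigma_j$ are positive. Applying $1-x\le-\ln x$ to each of them gives
$$d-\operatorname{tr}(\Sigma_i\Sigma_j)\le-\ln\det\Sigma_i-\ln\det\Sigma_j.$$
By (10), we conclude that $\mathbb E[\mathbb E[Q\mid\Pi]^2]\le2(q-1)\mathcal I$. Part (a) follows from the Cauchy–Schwarz inequality.

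**Part (b).** For $i\ne j$, conditional independence gives $\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle G_i,G_j\rangle=0$. Also,
$$\mathbb E[Q\mid\Pi]=\sum_{i<j}\langle M_i,M_j\rangle\le\tfrac12\big\|\textstyle\sum_iM_i\big\|^2.$$
Hence $\mathbb E[\phi Q]\le\frac12\sum_i\mathbb E\|M_i\|^2\le\mathcal I$.

**Part (c).** Put $\tau=\mathbb E\|G_1\|\le\sqrt d$, $r_i=\|G_i\|-\tau$ and $\xi_i=(r_i^2-\mathbb Er_i^2)/2$. Then
$$D=2\tau\sum_ir_i+2\sum_i\xi_i.$$
Gaussian concentration [BLM13, Theorem 5.5] gives $\ln\mathbb Ee^{\lambda r_i}\le\lambda^2/2$ for all $\lambda$. Thus $\mathbb Er_i^2\le1$ and $\xi_i\ge-1/2$. The centered square of a subgaussian variable is subexponential [Ver18, Section 2.7]. So there is a universal $c_1\ge1$ with $\ln\mathbb Ee^{\lambda\xi_i}\le c_1^2\lambda^2$ for $|\lambda|\le1/c_1$.

The Donsker–Varadhan inequality states that $\mathbb E[f(G_i)\mid\Pi]\le K_i+\ln\mathbb Ee^{f(G_i)}$. Apply it to $\lambda r_i$ and to $\lambda\xi_i$, and optimize over $\lambda$. With $x_i=\mathbb E[\xi_i\mid\Pi]$, this gives
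$$|\mathbb E[r_i\mid\Pi]|\le\sqrt{2K_i},\qquad|x_i|\le2c_1\big(\sqrt{K_i}\vee K_i\big).$$
The variables $\mathbb E[r_i\mid\Pi]$ are orthogonal, as in part (b). Therefore
$$\mathbb E\Big[\phi\sum_ir_i\Big]\le\sqrt{2\mathcal I}.$$

For the second sum, note that $x_i^2\wedge|x_i|\le4c_1^2K_i$. Every $x\ge-1/2$ satisfies $x\le\ln(1+x)+(x^2\wedge|x|)$, and $\ln y\le y$ for $y>0$. Hence
$$\sum_ix_i\le\prod_i(1+x_i)+4c_1^2\sum_iK_i.$$
The right side is nonnegative. By conditional independence and then independence,
$$\mathbb E\prod_i(1+x_i)=\mathbb E\prod_i(1+\xi_i)=1.$$
It follows that $\mathbb E[\phi\sum_i\xi_i]\le1+4c_1^2\mathcal I$. Combining the two sums proves (c). ∎

### Proof of Lemma B.2

**Part (a).** We show by induction on $t$ that the law of $(W_A)_{A\in\mathcal P}$ given $\Pi_{\mathcal P}^t$ is a product whose $A$th factor depends only on $\Pi_A^t$. For $t=0$, this follows from independence.

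Assume the claim at time $t-1$, and condition on $\Pi_{\mathcal P}^{t-1}$. This fixes $R$ and $Y^{t-1}$. Each $U_{A,t}$ is then a function of $W_A$ alone, and this function depends only on $(R,Y^{t-1})$. Conditioning a product measure on separate functions of its factors gives another product measure, in which each factor is conditioned on its own observation. The new $A$th factor depends only on $(\Pi_A^{t-1},U_{A,t})$, which completes the induction.

Since $\Pi_A^t$ is a function of $\Pi_{\mathcal P}^t$, the tower property identifies this factor with the law of $W_A$ given $\Pi_A^t$.

**Part (b).** Put $S=A\cup B$, and ignore $S^c$ below if it is empty. The variable $\Pi_S^t$ carries the same information as $\Pi^t_{\{S,S^c\}}$. By part (a), $U_{S^c,t}$ is independent of $(W_A,U_{S,t})$ given $\Pi_S^{t-1}$. Since $R$ is independent of $W_A$, the chain rule gives
$$I(W_A;\Pi_S)=\sum_t\Big[h\big(U_{S,t}\mid\Pi_S^{t-1}\big)-h\big(U_{S,t}\mid W_A,\Pi_S^{t-1}\big)\Big].\tag{11}$$

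The pair $(W_A,\Pi_S^{t-1})$ determines $U_A^t$, and hence $U_B^{t-1}$. It therefore carries the same information as $(W_A,\Pi_{\mathcal P}^{t-1})$ for $\mathcal P=\{A,B,S^c\}$. Subtracting the known value $U_{A,t}$ and then using part (a), we obtain
$$h\big(U_{S,t}\mid W_A,\Pi_S^{t-1}\big)=h\big(U_{B,t}\mid W_A,\Pi_{\mathcal P}^{t-1}\big)=h\big(U_{B,t}\mid\Pi_B^{t-1}\big).$$
All these entropies are finite, by the argument for (7). Substituting into (11) gives $F(S)-F(B)$.

**Part (c).** The chain rule (11) also holds with $S=\{i\}$ and with $G_i$ in place of $W_A$. The noise $Z_{i,t}$ is independent of $(a_{i,t},G_i,\Pi_{\{i\}}^{t-1})$. So each subtracted entropy is at least $\frac12\ln(2\pi e\sigma^2/n)$, and the sum is at most $F(\{i\})$. ∎
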